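\documentclass[abstract=true]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\var}[1]{\operatorname{var}(#1)}
\newcommand{\dom}[1]{\operatorname{dom}(#1)}
\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\dv}[1]{\llbracket #1\rrbracket}
\newcommand{\psiu}{\psi_{\mathrm{urc}}}
\newcommand{\psip}{\psi_{\mathrm{pc}}}

\begin{document}

\title{Propagation complete encodings of DNNFs without separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ku\v{c}era and Savick\'y proved that a decomposable negation normal form
(DNNF) over boolean or finite domain variables can be translated in
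polynomial time into a CNF encoding that is propagation complete on all
its variables, including the auxiliary ones. Their proof covers the
circuit with separators. We give a shorter proof using a different
encoding. Say that two vertices are in conflict if their scopes intersect
and neither is reachable from the other. After a local rewriting of the
circuit, every certificate of acceptance is a maximal independent set of
the conflict graph. Adding the clauses that say so to the standard domain
consistent encoding makes it propagation complete. The length of the
result is at most quadratic in the total size of the DNNF and the domains.
\end{abstract}

\section{Introduction}

Decomposable negation normal forms (DNNFs)~\cite{D99} are a central target
language of knowledge compilation~\cite{DM02}, and they include the
ordered binary and multivalued decision diagrams. To pass a constraint
given by a DNNF to a SAT solver, one encodes it by a CNF formula with
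auxiliary variables. Such encodings are compared by how much unit
propagation derives from them.
\begin{itemize}
\item An encoding \emph{implements domain consistency} if, from any
partial assignment of the main variables, unit propagation derives every
implied literal on the main variables or a contradiction.
\item It is \emph{unit refutation complete} (URC)~\cite{V94} if unit
propagation refutes every partial assignment that does not extend to a
model. Here the auxiliary variables may be assigned as well.
\item It is \emph{propagation complete} (PC)~\cite{BM12} if, from any
partial assignment, unit propagation derives every implied literal or a
contradiction. Again, all variables are involved.
\end{itemize}

The standard domain consistent encoding of a smooth DNNF originates in the
work of Quimper and Walsh~\cite{QW07} on grammar constraints and was
developed in~\cite{JBKW08,GS12,AGMS16}. We call it \textsf{FullNNF}, as
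Ab\'{\i}o et al.~\cite{AGMS16} do. They obtained a PC encoding of decision
diagrams by requiring exactly one vertex on each level, and they asked
about more general circuits. Ku\v{c}era and Savick\'y~\cite{KS22} answered
the question for all DNNFs, also over finite domains. They smooth the
circuit, assign levels to its vertices and subdivide the edges that skip a
level. For each variable, they then cover the part of the circuit
containing it with \emph{separators}, which are sets met exactly once by
every path from the root to a leaf. Their encoding adds an exactly-one
constraint for each separator to \textsf{FullNNF}. The generalization
in~\cite{KS21} relies on the same covers.

In this paper, we prove the theorem of~\cite{KS22} without levels,
separators or covers. Instead, we use one relation that is read directly
from the circuit: two vertices are \emph{in conflict} if their scopes
intersect and no directed path joins them. We add to \textsf{FullNNF} the
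condition
\begin{quote}
\emph{a vertex is true if and only if all vertices in conflict with it are
false.}
\end{quote}
After a local rewriting of the circuit, this condition holds in every
certificate of acceptance, for the elementary reason that a path from a
source to a sink in an acyclic graph without transitive edges is a maximal
chain. The condition turns each positive literal into a conjunction of
negative ones, and negative literals are already handled well by the
clauses of \textsf{FullNNF}.

Several ingredients are due to others. From~\cite{KS22} we take the plan of
restricting the models to certificates, the observation that a certificate
is a path when restricted to one variable (Lemma~\ref{lem:path}), and the
way of growing a certificate through a given vertex in
Lemma~\ref{lem:extend}. Smoothing is due to Darwiche~\cite{D01}. Our
contribution is the conflict clauses and Lemma~\ref{lem:conflict}, which
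replace the theory of separator covers. We also need no separate analysis
of the models of the encoding, since correctness follows from the lemma
that gives propagation strength. All steps are proved here, and no result
of the cited papers is assumed. Our encodings have at most quadratic
length. We do not reprove the supplementary size bound of~\cite{KS22} for
compressed exactly-one constraints, which can be smaller.

Section~\ref{sec:def} fixes the terminology. The main result and the
encodings are stated in Section~\ref{sec:main}. Section~\ref{sec:cert}
relates certificates to conflicts, Section~\ref{sec:normal} describes the
rewriting, and Section~\ref{sec:proof} completes the proof.
Section~\ref{sec:concl} closes with a question.

\section{Definitions}\label{sec:def}

\subsection{Unit Propagation and the Strength of an Encoding}

A \emph{clause} is a disjunction of a non-empty set of literals, and a
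\emph{CNF formula} is a conjunction of clauses. Its \emph{length} is the
total number of literal occurrences. A \emph{partial assignment} is a set
of literals with no complementary pair, read as a conjunction inside
formulas. Models are regarded as partial assignments that assign every
variable.

\emph{Unit propagation} derives a literal $l$ from a clause containing $l$
once the negations of all other literals of the clause are derived, and it
derives $\bot$ from a complementary pair. We write $\vdash_1$ for
derivability by these rules.

\begin{definition}
A CNF formula $\varphi$ is \emph{URC} if
$\varphi\land\beta\models\bot$ implies $\varphi\land\beta\vdash_1\bot$.
It is \emph{PC} if $\varphi\land\beta\models l$ implies
$\varphi\land\beta\vdash_1 l$ or $\varphi\land\beta\vdash_1\bot$.
Here $\beta$ ranges over the partial assignments and $l$ over the literals
on all variables of $\varphi$.
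\end{definition}

A partial assignment $\alpha$ is \emph{closed} in $\varphi$ if the
following holds for every clause $C$ of $\varphi$ and every $l\in C$: if
$\alpha$ falsifies all literals of $C$ other than $l$, then $l\in\alpha$.
For instance, every model of $\varphi$ is closed. We work with the
following standard reformulation, cf.~\cite{BM12,KS21}.

\begin{lemma}\label{lem:closed}
A formula $\varphi$ is URC if and only if $\varphi\land\alpha$ is
satisfiable for every closed $\alpha$. It is PC if and only if
$\varphi\land\alpha\land\neg l$ is satisfiable for every closed $\alpha$
and every literal $l\notin\alpha$.
\end{lemma}

\begin{proof}
From a closed $\alpha$, unit propagation derives neither a new literal nor
$\bot$, so the conditions are necessary. Conversely, if
$\varphi\land\beta\not\vdash_1\bot$, then the literals derivable from
$\varphi\land\beta$ form a closed partial assignment
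$\alpha\supseteq\beta$. The first condition gives
$\varphi\land\beta\not\models\bot$. The second gives
$\varphi\land\beta\not\models l$ for every $l$ that is not derivable.
\end{proof}

\subsection{Constraints and Multivalued DNNFs}

Let $\vek{x}=(x_1,\dots,x_n)$, $n\ge1$, be variables with explicitly
listed non-empty finite domains $\dom{x_i}$. A \emph{constraint} is a
function $f\colon\dom{x_1}\times\dots\times\dom{x_n}\to\{0,1\}$. The
\emph{direct encoding} has a boolean variable $\dv{x_i=a}$ for each $i$
and $a\in\dom{x_i}$. Its \emph{direct encoding constraints} are the
clauses $\bigvee_{a}\dv{x_i=a}$ and $\neg\dv{x_i=a}\lor\neg\dv{x_i=b}$ for
$a\neq b$. An \emph{encoding of $f$} is a CNF formula in the variables
$\dv{x_i=a}$ and auxiliary variables that contains these clauses, and
whose models, restricted to the variables $\dv{x_i=a}$, represent exactly
the assignments accepted by $f$.

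Consider a directed acyclic graph with a distinguished vertex $\rho$, the
\emph{root}. Each leaf is labeled with a condition $x_i=a$, and each other
vertex is labeled with $\land$ or $\lor$ and has edges to its inputs,
called its \emph{children}. The graph \emph{represents} the constraint
computed at $\rho$. Vertices unreachable from $\rho$ are allowed. If there
is a directed path from $u$ to $v\ne u$, then $u$ is an \emph{ancestor} of
$v$ and $v$ is a \emph{descendant} of $u$. The \emph{scope} $\var{v}$ is
the set of variables in the leaves reachable from $v$. Thus scopes are
non-empty, and the scope of a vertex contains those of its descendants.

\begin{definition}
Such a graph is a \emph{multivalued DNNF} (MDNNF) if the children of every
$\land$-vertex have pairwise disjoint scopes (\emph{decomposability}). It
is \emph{smooth} if every $\lor$-vertex has the same scope as each of its
children.
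\end{definition}

A boolean DNNF is the case of the domains $\{0,1\}$, with the leaves
$x_i=1$ and $x_i=0$ written as $x_i$ and $\neg x_i$.

Excluding constant leaves loses no generality. They disappear by the usual
simplification, unless the whole circuit becomes a constant. The constant
$1$ is represented by $\bigvee_a(x_1=a)$. For the constant $0$, the direct
encoding constraints with two unit clauses $y$ and $\neg y$ already form a
URC and PC encoding.

\section{The Encodings and the Main Result}\label{sec:main}

The \emph{size} $N$ of an MDNNF is the number of its vertices and edges
plus $\sum_i|\dom{x_i}|$. We prove the following form of the main result
of~\cite{KS22}, in which smoothness is not assumed.

\begin{theorem}\label{thm:main}
Given an MDNNF of size $N$ representing a constraint $f$, one can construct
in polynomial time a URC encoding and a PC encoding of $f$, both using the
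direct encoding of $\vek{x}$. They have $O(N)$ variables and length
$O(N^2)$.
\end{theorem}

An edge $(w,u)$ is \emph{transitive} if there is also a path of length at
least two from $w$ to $u$. The encodings are defined for circuits of the
following kind, to which every MDNNF is reduced in
Section~\ref{sec:normal}.

\begin{definition}
An MDNNF is \emph{normal} if it is smooth and has no transitive edge, its
root has no parent and has all variables in its scope, and every condition
$x_i=a$ with $a\in\dom{x_i}$ labels exactly one leaf.
\end{definition}

\begin{definition}
Distinct vertices $u$ and $v$ are \emph{in conflict} if
$\var{u}\cap\var{v}\neq\emptyset$ and neither is an ancestor of the other.
The set of vertices in conflict with $v$ is denoted by $K(v)$.
\end{definition}

Let $D$ be a normal MDNNF. We use its vertices as boolean variables, the
leaf $x_i=a$ being the variable $\dv{x_i=a}$, and we identify a set of
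vertices with the full assignment making exactly these vertices true. The
clauses are listed in Table~\ref{tab:clauses}, where N0--N3 form
\textsf{FullNNF}. For a vertex without parents, N3 is the unit clause
$\neg v$. Let
\[
\psiu=\text{N0}\land\text{N1}\land\text{N2}\land\text{N3}\land\text{C1},
\qquad
\psip=\psiu\land\text{C2}.
\]

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
group & clauses & for\\
\midrule
N0 & $\rho$, direct encoding constraints & \\
N1 & $v\to u_1\lor\dots\lor u_k$ & each $\lor$-vertex $v$, with children $u_1,\dots,u_k$\\
N2 & $v\to u$ & each $\land$-vertex $v$ and each child $u$\\
N3 & $v\to p_1\lor\dots\lor p_k$ & each $v\neq\rho$, with parents $p_1,\dots,p_k$\\
\midrule
C1 & $\neg v\lor\neg u$ & each $v$ and each $u\in K(v)$\\
C2 & $v\lor\bigvee_{u\in K(v)}u$ & each $v$\\
\bottomrule
\end{tabular}
\caption{The clauses associated with a normal MDNNF.}\label{tab:clauses}
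\end{table}

\begin{example}
Consider the normal DNNF in one boolean variable $x$ given by
$\rho=p\lor q$, $p=r\lor\neg x$ and $q=x\lor\neg x$, where $r$ is a
$\lor$-vertex with the single child $x$. The pairs in conflict are
$\{p,q\}$, $\{q,r\}$, $\{r,\neg x\}$ and $\{\neg x,x\}$. The models of
$\psip$ are the four paths
\[
\{\rho,p,r,x\},\quad\{\rho,p,\neg x\},\quad\{\rho,q,x\},\quad
\{\rho,q,\neg x\}.
\]
This circuit has no cover by separators. A set containing $r$ and meeting
each of the first three paths exactly once must contain $\neg x$ and $q$,
so it meets the fourth path twice.
\end{example}

As in~\cite{KS22}, a boolean variable need not be represented by two
variables of the direct encoding.

\begin{corollary}
Given a DNNF representing a boolean function $f(\vek{x})$, one can
construct in polynomial time a URC formula and a PC formula, each of the
form $\theta'(\vek{x},\vek{y})$ with
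$f(\vek{x})\equiv\exists\vek{y}\,\theta'(\vek{x},\vek{y})$.
\end{corollary}

\begin{proof}
Let $\theta$ be either encoding from Theorem~\ref{thm:main}, and let
$\theta'=\sigma(\theta)$, where $\sigma$ substitutes $x_i$ for
$\dv{x_i=1}$ and $\neg x_i$ for $\dv{x_i=0}$. Since $\theta$ contains the
direct encoding constraints, $\sigma$ gives a bijection between the models
of $\theta$ and of $\theta'$. Hence $f\equiv\exists\vek{y}\,\theta'$.

If $\alpha'$ is closed in $\theta'$, then
$\alpha=\{l\mid\sigma(l)\in\alpha'\}$ is a partial assignment closed in
$\theta$, because $\sigma$ commutes with negation and maps clauses to
clauses. Any literal $l'\notin\alpha'$ equals $\sigma(l)$ for some
$l\notin\alpha$. A model of $\theta\land\alpha$ is mapped to a model of
$\theta'\land\alpha'$, which falsifies $l'$ if the former falsifies $l$.
So both conditions of Lemma~\ref{lem:closed} pass from $\theta$ to
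$\theta'$.
\end{proof}

\section{Certificates and Conflicts}\label{sec:cert}

Throughout this section, $D$ is a normal MDNNF representing $f$. Scopes,
ancestors and conflicts always refer to the whole of $D$.

\begin{definition}
Select one child of every $\lor$-vertex. \emph{Keep} the edges to the
selected children and all edges leaving $\land$-vertices. The set $T$ of
vertices reachable from $\rho$ along kept edges is a \emph{certificate}.
\end{definition}

This is a standard notion~\cite{BCMS14}. Certificates are the vertex sets
of the minimal satisfying subtrees of~\cite{KS22}.

\begin{lemma}\label{lem:path}
Let $T$ be a certificate. For each $i$, the vertices of $T$ with $x_i$ in
their scope form a path $P_i$ from $\rho$ to a leaf.
\end{lemma}

\begin{proof}
An inner vertex with $x_i$ in its scope has exactly one kept edge to a
child with $x_i$ in its scope. This follows from decomposability for
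$\land$ and from smoothness for $\lor$. Following these edges from $\rho$
defines $P_i$. If $v\in T$ and $x_i\in\var{v}$, then all vertices on a kept
path from $\rho$ to $v$ have $x_i$ in their scope, so that path is an
initial segment of $P_i$.
\end{proof}

The next lemma is the key step. It says that a certificate is a maximal
independent set of the conflict graph.

\begin{lemma}\label{lem:conflict}
For every certificate $T$ and every vertex $v$, we have $v\in T$ if and
only if $T\cap K(v)=\emptyset$.
\end{lemma}

\begin{proof}
Two vertices of $T$ whose scopes share $x_i$ both lie on $P_i$, so they are
not in conflict.

Conversely, suppose that $v\notin T$ and $T\cap K(v)=\emptyset$. Take
$x_i\in\var{v}$. Every vertex of $P_i$ is then an ancestor or a descendant
of $v$. The first one is not a descendant, since it has no parent, and the
last one is not an ancestor, since it is a leaf. So some edge of $P_i$
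leads from an ancestor of $v$ to a descendant of $v$. This edge is
transitive, a contradiction.
\end{proof}

By Lemma~\ref{lem:path}, a certificate $T$ contains exactly one leaf for
each variable. These leaves define an assignment $\vek{a}_T$ of $\vek{x}$.

\begin{lemma}\label{lem:accept}
We have $f(\vek{a})=1$ if and only if $\vek{a}=\vek{a}_T$ for some
certificate $T$.
\end{lemma}

\begin{proof}
On input $\vek{a}_T$, all vertices of $T$, including $\rho$, evaluate to
$1$ by induction from the leaves. Conversely, if $f(\vek{a})=1$, select a
child evaluating to $1$ at every $\lor$-vertex evaluating to $1$, and any
child elsewhere. All vertices of the resulting certificate $T$ evaluate to
$1$, so $\vek{a}_T=\vek{a}$.
\end{proof}

\section{Making an MDNNF Normal}\label{sec:normal}

It suffices to apply the usual smoothing step~\cite{D01} to every edge
leaving a $\lor$-vertex, even where no variable is missing.

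\begin{lemma}\label{lem:normal}
An MDNNF of size $N$ can be converted in polynomial time into an equivalent
normal MDNNF with $O(N)$ vertices.
\end{lemma}

\begin{proof}
Merge equally labeled leaves and add the missing ones. For each $i$, add
the vertex $t_i=\bigvee_{a\in\dom{x_i}}(x_i=a)$, which always evaluates to
$1$. Now for every edge $(w,u)$ leaving a $\lor$-vertex $w$, including the
vertices $t_i$, replace the child $u$ of $w$ with a new $\land$-vertex
\[
u\land\bigwedge_{x_i\in\var{w}\setminus\var{u}}t_i ,
\]
which may have just one child. Finally, add the new root
$\rho\land\bigwedge_{x_i\notin\var{\rho}}t_i$. The values and scopes of the
old vertices are unchanged. The result is a smooth MDNNF with $O(N)$
vertices, whose root and leaves are as required.

It remains to see that no edge $(w,u)$ of the result is transitive. If $w$
is a $\lor$-vertex, then it is the only parent of $u$. If $w$ is a
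$\land$-vertex, a longer path to $u$ would pass through another child $u'$
of $w$. This gives $\emptyset\ne\var{u}\subseteq\var{u'}$, contrary to
decomposability.
\end{proof}

\section{Correctness and Propagation Strength}\label{sec:proof}

Let $D$ be a normal MDNNF representing $f$. Every certificate is a model of
$\psip$, and hence of $\psiu$. Indeed, it satisfies $\rho$ and N1--N3 by
definition, the direct encoding constraints by Lemma~\ref{lem:path}, and C1
and C2 by Lemma~\ref{lem:conflict}.

Given a partial assignment $\alpha$, call a vertex $v$ \emph{live} if
$\neg v\notin\alpha$.

\begin{lemma}\label{lem:extend}
If $\alpha$ is closed in $\psiu$, then every live vertex $v_0$ belongs to a
certificate satisfying $\alpha$.
\end{lemma}

\begin{proof}
Since $\alpha$ is closed, every clause of N1--N3 with a live vertex on its
left-hand side has a live vertex on its right-hand side. In particular,
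every live vertex other than $\rho$ has a live parent, so there is a path
$Q$ of live vertices from $\rho$ to $v_0$.

At each $\lor$-vertex of $Q$ other than $v_0$, select the next vertex of
$Q$. At every other live $\lor$-vertex, select a live child, which exists
by N1. Select arbitrarily elsewhere. The resulting certificate $T$ contains
$Q$, and hence $v_0$. By the selection and by N2, kept edges lead from live
vertices to live vertices. So all vertices of $T$ are live, that is, $T$
satisfies the negative literals of $\alpha$.

Let $v\in\alpha$ be a positive literal. By C1, no vertex of $K(v)$ is live.
Hence $T\cap K(v)=\emptyset$, and $v\in T$ by Lemma~\ref{lem:conflict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Make the given MDNNF normal by Lemma~\ref{lem:normal}, and let $s=O(N)$ be
the resulting number of vertices. Scopes and conflicts are found by graph
search, so $\psiu$ and $\psip$ can be written in polynomial time. They have
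$s$ variables, and each group of clauses has length $O(s^2)$.

\emph{Both formulas are URC.} Let $\alpha$ be closed in one of them, and
hence in $\psiu$. It contains the unit clause $\rho$, so $\rho$ is live. By
Lemma~\ref{lem:extend}, some certificate satisfies $\alpha$. Certificates
are models, so Lemma~\ref{lem:closed} applies.

\emph{Both formulas encode $f$.} Take for $\alpha$ a model of either
formula. It is closed and assigns every variable, so it equals the
certificate that satisfies it. Thus the models are exactly the
certificates, and the claim follows from Lemma~\ref{lem:accept}.

\emph{The formula $\psip$ is PC.} Let $\alpha$ be closed in $\psip$ and let
$l\notin\alpha$. By Lemma~\ref{lem:closed}, it suffices to find a
certificate satisfying $\alpha\land\neg l$. If $l=\neg v$, then $v$ is live
and we apply Lemma~\ref{lem:extend} to $v$. If $l=v$, then some $u\in K(v)$
is live, since otherwise C2 would force $v\in\alpha$.
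Lemma~\ref{lem:extend} gives a certificate that satisfies $\alpha$ and
contains $u$, and by Lemma~\ref{lem:conflict} it does not contain $v$.
\end{proof}

\section{Conclusion and an Open Problem}\label{sec:concl}

For a normal MDNNF, the binary conflict clauses make \textsf{FullNNF} unit
refutation complete, and one further clause per vertex makes it propagation
complete. Listing the conflicts can take quadratic space, whereas domain
consistency for a smooth DNNF needs only linear space~\cite{AGMS16}. We do
not know whether this gap is necessary.

\medskip
\noindent\textbf{Question.} Does every smooth boolean DNNF have a PC
encoding whose length is linear in the size of the DNNF?

\end{document}
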